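\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Posterior Normality\\ for M/G/1 Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the M/G/1 queue with a gamma prior on the arrival rate and a beta-Stacy prior on the service time distribution. Von Rohrscheidt and Wichelhaus derived posterior normality of the Laplace transform of the waiting time from the Bernstein-von Mises theorem for neutral to the right processes. We give a short direct proof under weaker assumptions and correct the limiting covariance. The proof uses conjugacy, Lindeberg's central limit theorem and one inequality for the posterior variance. We also show that the accompanying consistency theorem holds exactly when the Bayes estimate of the mean service time is consistent. This is automatic in the truncated model, but it can fail without truncation.
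\end{abstract}

\section{Introduction}

Bayesian inference for queues began with parametric models, see e.g.\ \citet{armero}, and was later extended to flexible families of service time distributions, as in \citet{ausin}. A nonparametric large sample theory was developed by \citet{conti} for the discrete-time $Geo/G/1$ system with a Dirichlet process prior. He treats the waiting time distribution as a functional of the input distributions, as \citet{pitts} had done in the frequentist setting.

The continuous-time $M/G/1$ system was studied by \citet{rw}, cited below as RW. Their final result, Theorem 5.8, concerns service times bounded by a constant $M$. It says that the posterior law of the waiting time transform, centered at a plug-in estimator and scaled by $\sqrt n$, converges in the sup-norm to a Gaussian law. Their proof, the only one we know of, starts from the Bernstein-von Mises theorem of \citet{kimlee}, which in turn uses a functional central limit theorem and the differentiability of the product integral; see \citet{lo} for earlier work in that direction. RW add the consistency theory of \citet{dey}, a parametric Bernstein-von Mises theorem, two applications of the functional delta method and a three-term expansion of the transform.

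The purpose of this work is to prove the theorem without any of these tools. An exact identity shows that the service time distribution has to be controlled only in $L^1$ (Lemma \ref{lem:identity}). In that space it is enough to have finite-dimensional convergence and bounded variances. The former is the central limit theorem for a weighted sum of exponential variables (Lemma \ref{lem:expansion}). The latter follows from a finite-sample inequality that holds up to the end of the support (Lemma \ref{lem:variance}). Apart from textbook probability, we quote only the Pollaczek-Khinchine formulas and the form of the posterior.

Several ingredients are borrowed. Splitting the posterior into the jumps at the data and a negligible remainder is also the first step of \citet{kimlee}. The principle that finite-dimensional convergence and moment bounds give convergence in $L^p$ goes back to \citet{grinblat} and \citet{cremers}; we prove the case we need. The computation in Lemma \ref{lem:variance} is a form of Duhamel's equation, see \citet{gill}.

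Two statements of RW need correction. Some powers of the arrival rate in their limiting covariance are wrong (Remark \ref{rem:cov}). Moreover, their consistency result for the untruncated model, Theorem 4.11, is false under the stated assumptions (Proposition \ref{prop:example}). We prove it under a necessary and sufficient condition.

Section 2 contains the model and the identity, and section 3 the priors and their posteriors. Section 4 gives the pointwise expansion of the posterior and the consistency results. Posterior normality is proved in section 5, where the main theorem needs nothing from section 4 except Lemma \ref{lem:expansion}.

\section{The Queueing Model}

Fix $M\in(0,\infty]$. Customers arrive at a single server according to a Poisson process with rate $\lambda$ and are served in order of arrival. Their service times are positive, at most $M$, and i.i.d.\ with c.d.f.\ $G$, mean $\mu$ and Laplace-Stieltjes transform (LST) $g$. Write $\bar G=1-G$, and likewise for other c.d.f.s. The system is stable if $\rho=\lambda\mu<1$. In that case the LST $w$ of the stationary waiting time and the generating functions $q$ and $\nu$ of the queue length and the system size are given by the Pollaczek-Khinchine formulas [see \citet{asmussen}], which can be written as
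\begin{align}
&w(z)=\frac{z(1-\rho)}{z-\lambda(1-g(z))},\quad z>0,\qquad w(0)=1,\notag\\
&q(z)=w(\lambda(1-z)),\qquad \nu(z)=zq(z)+(1-z)(1-\rho),\quad z\in[0,1].\label{eq:pgf}
\end{align}
For $\rho\ge1$ we set all three functions equal to zero.

Let $L^1=L^1(0,M)$. Let $\cC$ be the space of continuous functions on $[0,\infty)$ with a finite limit at infinity, equipped with the sup-norm. The Laplace transform $Lx(z)=\int_0^Me^{-zt}x(t)\,dt$ is a bounded linear map from $L^1$ to $\cC$. Put $f=\lambda\bar G$. Then $\|f\|_1=\rho$ and $Lf(z)=\lambda(1-g(z))/z\in[0,\rho]$. Hence a stable system has
\begin{align}\label{eq:geometric}
w=\frac{1-\rho}{1-Lf}\in\cC,\qquad 0<w\le 1,\qquad w(\infty)=1-\rho .
\end{align}

\begin{lemma}\label{lem:identity}
For any two stable systems $(\lambda,G)$ and $(\tilde\lambda,\tilde G)$,
\begin{align}\label{eq:identity}
w(z)-\tilde w(z)=-\frac{w(z)}{1-\rho}\int_0^M\big[1-\tilde w(z)e^{-zt}\big]\,(f-\tilde f)(t)\,dt .
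\end{align}
In particular, $\|w-\tilde w\|_\infty\le\|f-\tilde f\|_1/(1-\rho)$.
\end{lemma}
\begin{proof}
By \eqref{eq:geometric}, $(w-\tilde w)(1-Lf)=\tilde\rho-\rho+\tilde w\,L(f-\tilde f)$. Multiply by $1/(1-Lf)=w/(1-\rho)$. The bound follows because $w(z)$ and $1-\tilde w(z)e^{-zt}$ lie in $[0,1]$.
\end{proof}

\section{Priors and Estimators}

We observe inter-arrival times $A_1,\dots,A_n$, which are i.i.d.\ exponential with rate $\lambda_0$, and independently of them service times $S_1,\dots,S_n$, which are i.i.d.\ with c.d.f.\ $G_0$. The subscript $0$ marks the true system. Throughout we assume
\begin{align*}
G_0(0)=0,\qquad G_0\text{ is continuous on }[0,M),\qquad G_0(M)=1,\qquad \rho_0<1 .
\end{align*}
The priors of $\lambda$ and $G$ are independent, and so are their posteriors. We write $\Pi_n$, $\E_n$ and $\Var_n$ for posterior probability, mean and variance, and $\Rightarrow$ for weak convergence of posterior laws along a fixed data sequence.

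\subsection{Arrival Rate}

The prior $\Gamma(a,b)$ for $\lambda$ has posterior $\Gamma(a+n,b+\sum_iA_i)$. Its mean $\hat\lambda_n=(a+n)/(b+\sum_iA_i)$ tends to $\lambda_0$ almost surely. Under the posterior, $(a+n)\lambda/\hat\lambda_n$ has law $\Gamma(a+n,1)$. The central limit theorem therefore gives, for almost all data sequences,
\begin{align}\label{eq:lambda}
\sqrt n\,(\lambda-\hat\lambda_n)\Rightarrow\lambda_0\,\xi,\qquad \xi\sim N(0,1).
\end{align}

\subsection{Service Time Distribution}

Let $H$ be a continuous c.d.f.\ with $H(0)=0$ and $H<1$ on $[0,M)$, and let $c$ be a positive measurable function on $[0,M)$. Put $\beta=c\bar H$ and $\Lambda=-\log\bar H$. Under the beta-Stacy prior $BS(c,H)$, the process $-\log\bar G$ on $[0,M)$ is an increasing pure jump process with independent increments and L\'evy measure
\begin{align}\label{eq:levy}
\frac{e^{-x r(s)}}{1-e^{-x}}\,dx\;\beta(s)\,d\Lambda(s),\qquad x>0,
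\end{align}
where $r=\beta$. If $M<\infty$, the prior is truncated as in RW by setting $G(t)=1$ for $t\ge M$. Define
\begin{align*}
m_n(t)=\#\{i\le n:S_i>t\},\qquad r_n(s)=\beta(s)+m_n(s-).
\end{align*}
The conjugacy theorem [\citet{hjort}, \citet[Theorem 4]{walker}] states the following. If the observations below $M$ are distinct, then under the posterior
\begin{align}\label{eq:posterior}
\bar G(t)=e^{-Y_n(t)-T_n(t)},\qquad T_n(t)=\sum_{i\le n:\,S_i\le t}\frac{V_i}{r_n(S_i)-1},\qquad t<M.
\end{align}
Here the $V_i$ are i.i.d.\ standard exponential variables, and $Y_n$ is an independent process of the type \eqref{eq:levy} with $r=r_n$. Like RW, we always use this version of the posterior.

Since $\int_0^\infty e^{-xr}dx=1/r$ and $\int_0^\infty(1+e^{-x})e^{-xr}dx=1/r+1/(r+1)$, the L\'evy-Khinchine formula gives the known moments [cf.\ \citet{epifani}]
\begin{align}
&\E_n\bar G(t)=p_n(t):=\exp\Big[-\int_0^t\frac{\beta\,d\Lambda}{r_n}\Big]\prod_{i\le n:\,S_i\le t}\Big(1-\frac1{r_n(S_i)}\Big),\label{eq:first}\\
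&\E_n\bar G(t)^2=p_n(t)\,p_n^+(t).\label{eq:second}
\end{align}
The exponential factor in \eqref{eq:first} is $\E_ne^{-Y_n(t)}$, and $p_n^+$ is defined like $p_n$ with $r_n+1$ in place of $r_n$.

For posterior normality the only further assumption on the prior is
\begin{align}
B:=\sup_{s<M}\beta(s)<\infty.\tag{B}
\end{align}
Under (B), the $i$-th smallest observation satisfies $r_n(S_{(i)})\le n-i+1+B$. The resulting products telescope, so that
\begin{align}\label{eq:telescope}
p_n\le\frac{m_n+B}{n+B},\qquad p_n^+\le\frac{m_n+B+1}{n+B+1}.
\end{align}

\begin{remark}
For their Theorem 5.8, RW assume (B), and also that $\inf\beta>0$ and that $H$ has a continuous density. They ask both that service times be bounded by $M$ and that the true c.d.f.\ be continuous and less than one everywhere. Our setting covers either requirement. For the second, let $G_0$ be the law of the service time truncated at $M$. This is allowed because $G_0$ may have an atom at $M$, and truncating the data does not change \eqref{eq:posterior}.
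\end{remark}

\subsection{Plug-in Estimators}

The Bayes estimate of $G$ is $\hat G_n=\E_nG$, which equals $1-p_n$ on $[0,M)$. By Fubini's theorem its mean is $\hat\mu_n=\E_n\mu=\int_0^Mp_n$. Let $w_n^*$, $q_n^*$ and $\nu_n^*$ be the transforms of the system $(\hat\lambda_n,\hat G_n)$, and let $f_n^*=\hat\lambda_np_n$. These are the estimators of RW, who write $w_n^{*M}$ for $w_n^*$ when $M<\infty$.

\section{Consistency Results}

From now on we fix a data sequence with the following properties, which hold almost surely. The observations below $M$ are positive and distinct. The two sample means converge to $1/\lambda_0$ and $\mu_0$, and $m_n/n\to\bar G_0$ uniformly. For each integer $K$, the relative frequency of the event $\{S_i<M,\ \beta(S_i)>K\}$ converges to its probability.

We first linearize the posterior at a fixed time. Put $\theta_n(t)=\E_nT_n(t)$.

\begin{lemma}\label{lem:expansion}
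Let $G_0(t)<1$. Then $e^{-\theta_n(t)}\to\bar G_0(t)$, $\;n\Var_nT_n(t)\to G_0(t)/\bar G_0(t)$, and
\begin{align}\label{eq:expansion}
\bar G(t)=e^{-\theta_n(t)}\big[1-(T_n(t)-\theta_n(t))\big]+R_n(t),\qquad \E_n|R_n(t)|\to0 .
\end{align}
Under {\rm(B)}, $\E_n|R_n(t)|=O(1/n)$. With or without {\rm(B)}, $p_n\to\bar G_0$ pointwise on all of $[0,M)$.
\end{lemma}
\begin{proof}
Let $m=m_n(t)$, so that $m/n\to\bar G_0(t)>0$. The quantities $\theta_n(t)$ and $n\Var_nT_n(t)$ are the cases $j=1$ and $j=2$ of
\begin{align*}
\frac1n\sum_{i=1}^{n-m}\Big(1-\frac in+\frac{\beta(S_{(i)})}n\Big)^{-j}\longrightarrow\int_0^{G_0(t)}\frac{du}{(1-u)^j}.
\end{align*}
For bounded $\beta$ this is convergence of Riemann sums. In general all terms are at most $(n/m)^j$, and replacing $\beta$ by $\min(\beta,K)$ alters a proportion of them that is asymptotically as small as we please for large $K$. This proves the first two limits.

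By \eqref{eq:posterior} and Taylor's formula for $e^{-x}$ on $[0,\infty)$, we have $|R_n|\le 1-e^{-Y_n}+\frac12(T_n-\theta_n)^2$. Since $r_n\ge\beta+m$ on $[0,t]$,
\begin{align*}
\E_n|R_n(t)|\le\int_0^t\frac{\beta}{\beta+m}\,d\Lambda+\frac12\Var_nT_n(t).
\end{align*}
The variance is $O(1/n)$. The integral tends to zero by dominated convergence, and under (B) it is at most $B\Lambda(t)/m$.

Taking means in \eqref{eq:expansion} gives $p_n(t)\to\bar G_0(t)$. This extends to points $t<M$ with $G_0(t)=1$, because $p_n$ is nonnegative and nonincreasing and $G_0$ is continuous on $[0,M)$.
\end{proof}

Consistency now follows by Scheff\'e's argument. For $M=\infty$ we shall use the tail condition
\begin{align}
c(t)\int_t^\infty\bar H(s)\,ds\le C(1+t)\qquad\text{for some $C$ and all }t\ge0.\tag{T}
\end{align}
Conditions (B) and (T) hold, for example, for a Dirichlet prior (constant $c$) if $H$ has finite mean.

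\begin{theorem}\label{thm:consistency}
For almost all data sequences, $\hat\mu_n\to\mu_0$ if and only if, for each $\varphi\in\{w,q,\nu\}$, both
\begin{enumerate}[(i)]
\item $\Pi_n(\|\varphi-\varphi_0\|_\infty\ge\epsilon)\to0$ for all $\epsilon>0$, and
\item $\|\varphi_n^*-\varphi_0\|_\infty\to0$,
\end{enumerate}
the norm being taken over the domain of $\varphi$. These statements hold if $M<\infty$, and also if $M=\infty$ and {\rm(B)} and {\rm(T)} are satisfied.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:expansion} and dominated convergence, $\E_n\int_0^M\max(\bar G_0-\bar G,0)\to0$. Hence
\begin{align}\label{eq:scheffe}
\|p_n-\bar G_0\|_1\le\E_n\|\bar G-\bar G_0\|_1=\hat\mu_n-\mu_0+o(1).
\end{align}
Suppose $\hat\mu_n\to\mu_0$. By \eqref{eq:lambda} and \eqref{eq:scheffe}, $f_n^*\to f_0$ in $L^1$, and $f\to f_0$ in $L^1$ in posterior probability. Lemma \ref{lem:identity} gives (i) and (ii) for $w$. They follow for $q$ and $\nu$ from \eqref{eq:pgf} and the uniform continuity of $w_0$. Conversely, (ii) for $w$ at $z=\infty$ gives $\hat\lambda_n\hat\mu_n\to\rho_0$, and so $\hat\mu_n\to\mu_0$.

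If $M<\infty$, then $\hat\mu_n=\int_0^Mp_n\to\mu_0$ by bounded convergence. Now let $M=\infty$, assume (B) and (T), and put $s=S_{(n)}$. For $t\ge s$, \eqref{eq:first} and \eqref{eq:telescope} give
\begin{align}\label{eq:tail}
p_n(t)=p_n(s-)\,\frac{\beta(s)}{\beta(s)+1}\,\frac{\bar H(t)}{\bar H(s)}\le\frac{B+1}n\,c(s)\bar H(t),
\quad\text{so}\quad\int_s^\infty p_n=O\Big(\frac{1+s}n\Big).
\end{align}
Also $\int_0^sp_n\le n^{-1}\sum_iS_i+Bs/n$ by \eqref{eq:telescope}, and $s/n\to0$ because the sample mean converges. Thus $\limsup\hat\mu_n\le\mu_0$, while \eqref{eq:scheffe} gives $\liminf\hat\mu_n\ge\mu_0$.
\end{proof}

Theorem 4.11 of RW asserts (i) and (ii) for $M=\infty$ whenever $G_0$ is continuous and less than one, $\beta\ge1$, $\Lambda(\infty)=\infty$ and $H$ has a finite second moment. These conditions do not suffice.

\begin{proposition}\label{prop:example}
Let $M=\infty$, $\lambda_0=1/2$ and $\bar G_0(t)=e^{-t}$. There is a beta-Stacy prior with $\beta\equiv1$, whose mean $H$ has a positive density and a finite second moment, such that almost surely $\mu\to\infty$ in posterior probability along a subsequence. Hence both (i) and (ii) fail for $w$.
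\end{proposition}
\begin{proof}
Let $x_1=1$, $x_{j+1}=e^{3x_j}$ and $t_j=x_{j+1}-1$. Let $\Lambda_1$ be the continuous function that vanishes at $0$, equals $9x_j$ on $[x_j,t_j]$ and is linear on the remaining intervals. Put $\Lambda(t)=\Lambda_1(t)+1-e^{-t}$, $\bar H=e^{-\Lambda}$ and $c=1/\bar H$. On $[x_j,x_{j+1}]$ we have $\bar H(t)\le x_{j+1}^{-3}\le t^{-3}$, so $H$ has a finite second moment.

Take $n=\lceil e^{2x_j}\rceil$. The binomial variable $m_n(x_j)$ has mean at least $e^{x_j}$. By Chebyshev's inequality and the Borel-Cantelli lemma, almost surely $m_n(x_j)\ge e^{x_j}/2$ for all large $j$. Therefore
\begin{align*}
\E_n\big[1-e^{-Y_n(t_j)}\big]\le\int_0^{t_j}\frac{d\Lambda}{r_n}\le\frac{9x_j+1}{m_n(x_j)}+e^{-x_j}\longrightarrow0 .
\end{align*}
Further, $T_n(t_j)\le T_n(\infty)$, which is distributed as $\sum_{i\le n}V_i/i$ and so has mean $2x_j+O(1)$ and variance at most $2$. Hence $\mu\ge t_j\bar G(t_j)\ge\exp[x_j-O_{\Pi_n}(1)]$. It follows that $\Pi_n(\rho<1)\to0$ and $\hat\mu_n\to\infty$ along this subsequence.
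\end{proof}

\section{Posterior Normality}

Lemma \ref{lem:expansion} is not uniform near the end of the support of $G_0$, where few observations remain. The theorem of \citet{kimlee} is likewise confined to intervals $[0,\tau]$ with $G_0(\tau-)<1$. The following inequality provides all the uniformity we need.

\begin{lemma}\label{lem:variance}
Under {\rm(B)}, for all $n$ and all $t<M$,
\begin{align*}
\Var_nG(t)\le\frac{B+1}{n+B+1}\;p_n(t)\,(1-p_n(t)).
\end{align*}
\end{lemma}
\begin{proof}
We drop the index $n$ and compare the nondecreasing functions $1/p$ and $p^+/p$, both of which start at one. Between observations their logarithms have differentials $\beta\,d\Lambda/r$ and $\beta\,d\Lambda/(r(r+1))$. At an observation they are multiplied by $1+1/(r-1)$ and $1+1/((r-1)(r+1))$. In both cases the relative increment of the second function is that of the first divided by $r+1$. Thus
\begin{align*}
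d\Big(\frac{p^+}p\Big)(s)=\frac{p^+(s-)}{r(s)+1}\;d\Big(\frac1p\Big)(s)\le\frac{B+1}{n+B+1}\;d\Big(\frac1p\Big)(s),
\end{align*}
where the inequality uses \eqref{eq:telescope} and $r(s)\ge m(s-)$. Integrate over $(0,t]$ and multiply by $p(t)^2$. The left side becomes $p(t)p^+(t)-p(t)^2$, which is $\Var_nG(t)$ by \eqref{eq:second}.
\end{proof}

Put $X_n=\sqrt n\,(\bar G-p_n)$. Let $X(t)=W^\circ(G_0(t))$, where $W^\circ$ is a Brownian bridge independent of $\xi$. The covariance of $X$ is
\begin{align*}
h(s,t)=G_0(\min(s,t))-G_0(s)G_0(t).
\end{align*}

\begin{proposition}\label{prop:L1}
If $M<\infty$ and {\rm(B)} holds, then $X_n\Rightarrow X$ in $L^1$.
\end{proposition}
\begin{proof}
First consider finitely many points $t$ with $G_0(t)<1$. Subtracting means in \eqref{eq:expansion} gives
\begin{align*}
X_n(t)=-e^{-\theta_n(t)}\sqrt n\,(T_n(t)-\theta_n(t))+o_{\Pi_n}(1).
\end{align*}
The increments of $\sqrt n\,(T_n-\theta_n)$ are independent. Up to time $t$ they are linear combinations of the i.i.d.\ variables $V_i-1$, with coefficients at most $\sqrt n/m_n(t)\to0$. By Lindeberg's theorem and Lemma \ref{lem:expansion}, the $X_n(t)$ converge jointly to a centered normal vector, whose covariance for $s\le t$ is $\bar G_0(s)\bar G_0(t)\,G_0(s)/\bar G_0(s)=h(s,t)$. Lemma \ref{lem:variance} gives
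\begin{align}\label{eq:bound}
\E_nX_n(t)^2\le(B+1)\,p_n(t)\le B+1,\qquad t<M.
\end{align}
In particular $X_n(t)\Rightarrow0=X(t)$ if $G_0(t)=1$. So all finite-dimensional laws converge.

Now let $\pi_k(t)=\lfloor kt\rfloor/k$. The step function $X_n\circ\pi_k$ is a linear image of finitely many values of $X_n$, so $X_n\circ\pi_k\Rightarrow X\circ\pi_k$ in $L^1$. By \eqref{eq:bound} and uniform integrability, $\E_n|X_n(t)-X_n(\pi_k(t))|$ converges boundedly to $\E|X(t)-X(\pi_k(t))|$. Integrating over $t$ gives $\E_n\|X_n-X_n\circ\pi_k\|_1\to\E\|X-X\circ\pi_k\|_1$. Hence every bounded $1$-Lipschitz function $F$ on $L^1$ satisfies
\begin{align*}
\limsup_n|\E_nF(X_n)-\E F(X)|\le2\,\E\|X-X\circ\pi_k\|_1\le2\int_0^M\sqrt{G_0(t)-G_0(\pi_k(t))}\,dt .
\end{align*}
The right side tends to zero as $k\to\infty$.
\end{proof}

We can now prove the main theorem, which is Theorem 5.8 of RW with the corrected covariance.

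\begin{theorem}\label{thm:main}
Let $M<\infty$ and assume {\rm(B)}. For almost all data sequences,
\begin{align*}
\sqrt n\,(w-w_n^*)\Rightarrow\cZ\qquad\text{in }(\cC,\|\cdot\|_\infty),
\end{align*}
where $\cZ$ is a centered Gaussian process with covariance
\begin{align*}
\zeta(u,v)=\frac{w_0(u)w_0(v)}{(1-\rho_0)^2}\Big[&(1-w_0(u))(1-w_0(v))\\
&+\lambda_0^2\int_0^M\!\!\int_0^M\big(1-w_0(u)e^{-us}\big)\big(1-w_0(v)e^{-vt}\big)h(s,t)\,ds\,dt\Big].
\end{align*}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:expansion} and bounded convergence, $p_n\to\bar G_0$ in $L^1$, so $f_n^*\to f_0$. By \eqref{eq:lambda}, Proposition \ref{prop:L1} and the posterior independence of $\lambda$ and $G$,
\begin{align*}
\sqrt n\,(f-f_n^*)=\sqrt n\,(\lambda-\hat\lambda_n)\,p_n+\lambda X_n\Rightarrow\xi f_0+\lambda_0X\qquad\text{in }L^1 .
\end{align*}
In particular $f\to f_0$ and $\rho\to\rho_0<1$ in posterior probability, and the system $(\hat\lambda_n,\hat G_n)$ is stable for large $n$. By Lemma \ref{lem:identity}, $w_n^*\to w_0$ in $\cC$, and $w\to w_0$ in $\cC$ in posterior probability.

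On the event $\{\rho<1\}$, apply \eqref{eq:identity} with $\tilde w=w_n^*$ and multiply by $\sqrt n$. The right side is a continuous $\cC$-valued function of $(\rho,w,w_n^*,\sqrt n(f-f_n^*))\in[0,1)\times\cC\times\cC\times L^1$. Moreover, \eqref{eq:geometric} gives $\int_0^M[1-w_0(z)e^{-zt}]f_0(t)\,dt=1-w_0(z)$. Slutsky's lemma therefore yields the limit
\begin{align*}
\cZ(z)=-\frac{w_0(z)}{1-\rho_0}\Big[(1-w_0(z))\,\xi+\lambda_0\int_0^M\big(1-w_0(z)e^{-zt}\big)X(t)\,dt\Big].
\end{align*}
This is a continuous linear image of $(\xi,X)$, hence centered Gaussian. Its covariance is $\zeta$ because $\xi$ and $X$ are independent.
\end{proof}

\begin{remark}\label{rem:cov}
Substituting $1-w_0(z)=\lambda_0[\mu_0-w_0(z)(1-g_0(z))/z]$ in $\zeta$ and multiplying out gives the five terms displayed by RW, with three amendments.
\begin{itemize}
\item Their first, second and fourth terms use the Fisher information $\lambda_0^{-2}$ as the limiting variance of the arrival rate. By \eqref{eq:lambda} this variance is $\lambda_0^2$.
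\item The factor $\lambda_0$ in their last term should be $\lambda_0^2$, as it is in their proof.
\item The time change $A_0$ in their definition of $h$ must be read as $G_0/\bar G_0$, which is the function $U_0$ of \citet{kimlee}.
\end{itemize}
As a check, $\zeta(\infty,\infty)=\rho_0^2+\lambda_0^2\Var[S_1]$ is the limiting variance of the traffic intensity and does not depend on the unit of time. The formula printed in RW has $\mu_0^2/\lambda_0^2$ in place of $\rho_0^2$, and so does depend on it.
\end{remark}

RW introduce the bound $M$ because they lack a normal limit for the untruncated mean. Lemma \ref{lem:variance} also allows this bound to be removed. The condition on $G_0$ below is the one known from the $L^1$ central limit theorem for the empirical c.d.f., see \citet{delbarrio}.

\begin{corollary}
Theorem \ref{thm:main} remains true for $M=\infty$ if {\rm(B)} and {\rm(T)} hold and $\int_0^\infty\bar G_0^{1/2}<\infty$.
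\end{corollary}
\begin{proof}
We have $p_n\to\bar G_0$ in $L^1$ by Theorem \ref{thm:consistency} and \eqref{eq:scheffe}, so only Proposition \ref{prop:L1} has to be extended. Its proof gives convergence in $L^1(0,\tau)$ for each integer $\tau$. With $I_\tau=\int_\tau^\infty\bar G_0^{1/2}$ we have $\E\int_\tau^\infty|X|\le I_\tau\to0$ as $\tau\to\infty$. It therefore suffices to show that almost surely $\limsup_n\E_n\int_\tau^\infty|X_n|\le(B+1)I_\tau$.

For $t<S_{(n)}$ we have $m_n(t)\ge1$ and, almost surely, $\bar G_0(t)>0$. By \eqref{eq:bound} and \eqref{eq:telescope},
\begin{align*}
\E_n|X_n(t)|\le(B+1)\sqrt{\frac{m_n(t)}n}\le\frac{B+1}2\Big[\bar G_0(t)^{1/2}+\frac{m_n(t)}{n\,\bar G_0(t)^{1/2}}\Big].
\end{align*}
The integral of the last fraction over $\{t>\tau:\bar G_0(t)>0\}$ is an average of $n$ i.i.d.\ variables with mean $I_\tau$, so it tends to $I_\tau$ almost surely.

For $t\ge S_{(n)}$ we use $\E_n|X_n(t)|\le2\sqrt n\,p_n(t)$. By \eqref{eq:tail} this range contributes $O((1+S_{(n)})/\sqrt n)$. Since $t\bar G_0(t)^{1/2}\le I_0$, we have $\E S_1^2\le2I_0^2<\infty$, and hence $S_{(n)}/\sqrt n\to0$ almost surely.
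\end{proof}

\end{document}
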